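# CROSSCHECK-FL: Optimal Server-Side Defense When Attackers Supply Part of the Reserve Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server can repair a poisoned model with a small clean reserve set. If the reserve is collected from the clients, the attackers know the samples they contributed. We determine what this knowledge costs in linear regression, for every symmetric convex poisoning budget and any fixed number of clients, provided that a secret reserve would bring the error well below the noise level. There are three regimes. A leak of less than half of the contributions costs only a constant factor. A complete leak adds a term given by a Gaussian width. From exactly one half until the last contribution leaks, the optimal error follows a third rate, given by the Gaussian width at the scale of the sampling noise. The three rates can differ polynomially. With $d$ parameters and $n<d$ reserve samples, leaking half of an entirely clean reserve can multiply the optimal excess loss by a factor of order $d/n$. We attain the intermediate rate with a test between two contributions that is valid whenever either one is secret.

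## I. Introduction

Federated learning (FL) trains a shared model by averaging client updates [2], which lets malicious clients bias the result. One response is to keep a small trusted dataset at the server. In REVERB-FL, Peechara and Sahay [1] leave the averaging rule unchanged and retrain the aggregate on such a *reserve set* after each round.

Their reserve is sampled from the clients before training, and some of those clients later attack. In their experiments, half of the clients do so. The samples are clean, but the attackers have seen about half of them, and the server does not know which half. Attacks aimed at the reserve are left open in [1].

We ask: **how much is a clean reserve worth when the attackers know an unknown part of it?**

One might expect the secret half to be about as good as a secret reserve of half the size. This is false. A large model can memorize the leaked samples through a very small change in its parameters. The attackers can thereby set the residuals on those samples, much as if they could relabel them, and the two halves of the reserve then point to different models. However, memorization also perturbs the predictions on samples that the attackers have not seen. The optimal error is governed by how well the server can detect this spillover.

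**Summary of Contributions:**

1. **The optimal error for every leak size.** Theorem 1 gives matching bounds over all defenses that see only aggregated updates, with any number of rounds.
2. **An attack at one half.** A fixed bias, computed from the attackers' own reserve inputs, makes the two halves of the reserve statistically interchangeable.
3. **A defense that needs one secret contribution.** CROSSCHECK-FL matches this attack even when all contributions but one have leaked.

Sec. II discusses earlier work, and Sec. III gives the model, the defense and the theorem. Sec. IV evaluates the rates for the budget used in [1]. Secs. V and VI give limitations and conclusions, and the Appendix contains the proofs.

## II. Related Works

Zeno [3] and FLTrust [4] score client updates against trusted data, and Mai *et al.* [5] combine server training with robust aggregation. Semi-verified learning [6] studies a few trusted samples together with many untrusted ones. These works do not characterize the loss caused by a partial leak of the trusted data. Adaptive data analysis [7] limits what released answers reveal about a holdout set, whereas here the leak precedes the protocol. Recent studies of benchmark contamination correct scores for memorization [8] and measure its spillover onto unseen questions [9].

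The two endpoints of our problem correspond to established theories. A secret reserve gives regression over a convex set, whose rate is determined by local metric entropy [10], [11]. A fully leaked reserve requires recovery of all signals from the same design, which is controlled by Gaussian widths and random sections of convex bodies [12]–[14]. We include short proofs of both endpoints using the methods of those works. To our knowledge, the problem between them has not been studied, and the threshold at one half and the intermediate rate are new.

Several tools are borrowed. Our correction term resembles higher-order influence functions and doubly cross-fitted estimators [15], [16], where terms of order $d/n^2$ also occur. Its shrinkage follows Donoho's treatment of linear functionals [17]. The estimator for a complete leak is a polyhedral estimate [18]. The memorization lemma uses Milman's argument for Dvoretzky's theorem [19], and a related construction for ellipsoids appears in [14].

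## III. Methodology

### A. Signal Modeling

Write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. A sample consists of
$$x\sim\mathcal N(0,H),\qquad y=\langle\theta^\star,x\rangle+\sigma\xi,$$
with independent $\xi\sim\mathcal N(0,1)$. The matrix $H\succ0$ and the noise level $\sigma>0$ are known, and $\theta^\star\in\mathbb R^d$ is arbitrary. The objective $\varphi(\theta)=\frac12\mathbb E(y-\langle\theta,x\rangle)^2$ satisfies
$$\varphi(\theta)-\varphi^\star=\tfrac12|H^{1/2}(\theta-\theta^\star)|^2 .$$

### B. Federated Learning Setup

Each of $N\ge2$ clients contributes $2s$ independent clean samples to the reserve, which has size $n=2sN$. The server records who contributed each sample. In each round it broadcasts a model $\theta$ and receives the aggregate
$$\nabla\varphi(\theta)+b,\qquad b\in\mathcal G,$$
where $\mathcal G$ is the known poisoning budget. In the analysis of [1], a fraction $\rho$ of the clients each bias their gradient by at most $\Gamma$. Under full participation this gives $\mathcal G=\rho\Gamma B$.

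A *defense* is any randomized rule that chooses finitely many broadcasts and an output $\hat\theta$ from the reserve and the replies.

### C. Adversarial Model Poisoning

The attackers know the contributions of a set $A$ of at most $f$ clients. This set is fixed before sampling and is unknown to the server. In each round, $b$ may depend on these contributions, on $\theta^\star$, on all broadcasts so far, and on private randomness.

Let $\delta_f$ be the infimum of all $\delta$ for which some defense guarantees
$$\mathbb P\big(|H^{1/2}(\hat\theta-\theta^\star)|\le\delta\big)\ge\tfrac34$$
for every $\theta^\star$, every $|A|\le f$ and every attack. We hold $\mathcal G$ fixed as $f$ varies. Thus $\delta_0$ is the optimal error against the same poison with a secret reserve, and $\delta_0\le\delta_1\le\dots\le\delta_N$.

The geometry enters through
$$K=H^{-1/2}\mathcal G,\qquad a=\max_{v\in K}|v|,\qquad \omega(t)=\mathbb E\max_{v\in K\cap tB}\langle g,v\rangle,$$
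where $g\sim\mathcal N(0,I_d)$. Here $a$ is the worst-case error of the unrepaired model, and $\omega$ is the local Gaussian width of $K$.

### D. Proposed Framework: CROSSCHECK-FL

The server broadcasts $0$ and applies $-H^{-1}$ to the reply. This gives the poisoned model $\theta_p=\theta^\star-H^{-1}b$. Let $Z$ have the whitened reserve inputs $H^{-1/2}x$ as rows. The residuals of $\theta_p$ on the reserve are
$$r=Zu+\sigma\xi,\qquad u=H^{1/2}(\theta^\star-\theta_p)\in K. \tag{1}$$
The entries of $Z$ and $\xi$ are independent standard Gaussians. The vector $u$ is a possibly randomized function of the rows of $(Z,\xi)$ belonging to $A$, and we call any such $u$ *admissible*. It remains to estimate $u$.

Split each contribution into two blocks of $s$ samples.

*(i) Candidates.* The first block of client $i$ gives a least squares estimate $c_i$ over a finite net $\mathcal V\subset K$. We also fix a finite set $\mathcal H$ of unit test directions. Both sets are constructed in Lemma 4.

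*(ii) Cross-checks.* Let $(Z_j,r_j)$ be the second block of client $j$. For $h\in\mathcal H$, put
$$\alpha^j_h=\frac{Z_jh}{|Z_jh|^2},\qquad w^j_h=Z_j^\top\alpha^j_h-h .$$
With $\Delta_i=u-c_i$, block $j$ measures the error of candidate $i$ as
$$\langle\alpha^j_h,r_j-Z_jc_i\rangle=\langle h,\Delta_i\rangle+\langle w^j_h,\Delta_i\rangle+\sigma\langle\alpha^j_h,\xi_j\rangle. \tag{2}$$
If block $j$ has leaked, memorization can make the middle term large. We estimate that term from block $i$ and subtract it:
$$T_{ij}=\langle\alpha^j_h,r_j-Z_jc_i\rangle-\frac1s\langle Z_iS(w^j_h),e_i\rangle,\qquad e_i=r_i-Z_ic_i. \tag{3}$$
Here $h\in\mathcal H$ maximizes $\langle h,c_j-c_i\rangle$. The shrinkage map $S$, and the threshold $\Theta$ used below, are given in (7).

If $i$ is secret, the correction removes the memorization term. If $j$ is secret, the correction is small, because the attackers cannot predict $w_h^j$. The server does not need to know which case holds.

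> **Algorithm 1: CROSSCHECK-FL**
> 1. Obtain $\theta_p$ and the residuals (1).
> 2. Compute $c_1,\dots,c_N$ from the first blocks.
> 3. Accept $i$ if $|e_i|\le15\sigma\sqrt s$ and $T_{ij}\le\Theta$ for all $j\ne i$.
> 4. Return $\theta_p+H^{-1/2}c_i$ for any accepted $i$, or $\theta_p$ if there is none.

### E. Error Analysis

**Assumption 1 (Budget).** The set $\mathcal G\neq\{0\}$ is compact, convex and symmetric about the origin.

**Assumption 2 (Useful reserve).** $\delta_0\le\sigma/(2\cdot10^5N^2)$.

**Remark.** Assumption 2 says that a secret reserve would make the excess loss small relative to the irreducible loss. For fixed $N$ it holds eventually whenever $\delta_0/\sigma\to0$, and it allows $d\gg n$.

**Lemma 1 (Reduction to one round).** *(a) If an estimator in (1) has $\mathbb P(|\hat u-u|\le\delta)\ge3/4$ for every admissible $u$, then $\delta_f\le\delta$. (b) If $\delta>\delta_f$, then some randomized estimator in (1) has $\mathbb P(|\hat u-u|\le\delta)\ge0.7$ for every admissible $u$.*

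*Proof.* See Appendix A-1. ∎

**Theorem 1 (The price of a leaked reserve).** *Define*
$$\Psi_f=\delta_0+\min\Big\{a,\frac{\omega(t_f)}{\sqrt n}\Big\},\qquad 
t_f=\begin{cases}0,& f<N/2,\\ \sigma/\sqrt n,& N/2\le f<N,\\ \delta_0,& f=N.\end{cases}$$
*Under Assumptions 1 and 2, there is a universal constant $C$ such that*
$$10^{-3}\,\Psi_f\;\le\;\delta_f\;\le\;CN^2\,\Psi_f .$$
*The lower bound does not need Assumption 2.*

*Proof.* See Appendix A. ∎

The scale $t_f$ is the size of the parameter change that the attackers can spend on memorization. A change of norm $t$ lets them move the leaked residuals by about $\omega(t)$, enough to imitate a model at distance $\omega(t)/\sqrt n$. Below one half, the imitation is outvoted. From one half on, it succeeds if its spillover stays hidden in the noise on the secret samples, which requires $t\lesssim\sigma/\sqrt n$. That restriction disappears when the last contribution leaks.

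## IV. Performance Evaluation

The evaluation is analytical. In this section $\asymp$ and $\lesssim$ hide factors depending only on $N$.

### A. The Budget of REVERB-FL

**Corollary 1.** *Let $\mathcal G=\rho\Gamma B$, let $H$ have eigenvalues $\mu=\lambda_1\le\dots\le\lambda_d=L$, and let Assumption 2 hold. Then*
$$\delta_f^2\asymp\delta_0^2+\min\Big\{\frac{\rho^2\Gamma^2}{\mu},\ \frac1n\sum_{j=1}^d\min\Big(\frac{\rho^2\Gamma^2}{\lambda_j},t_f^2\Big)\Big\},$$
*and*
$$\frac{\delta_f^2}{\delta_0^2}\lesssim\min\Big\{\frac L\mu,\,1+\frac dn\Big\}. \tag{4}$$

*Proof.* The set $K$ is an ellipsoid with semi-axes $a_j=\rho\Gamma/\sqrt{\lambda_j}$. The set $K\cap tB$ contains the ellipsoid with semi-axes $\min(a_j,t)$ and is contained in $\sqrt2$ times that ellipsoid. Hence $\omega(t)^2\asymp\sum_j\min(a_j^2,t^2)$, which gives the first claim.

For (4), there is nothing to prove if $\delta_0=a$. Otherwise Lemma 2 gives $t_f\le4\delta_0$, so the ratio is $\lesssim1+d/n$. This settles $d\le n$. If $d>n$, then $\delta_0\ge a_d/32$. Indeed, otherwise Lemma 4(a) would cover a ball in $\mathbb R^d$ by at most $e^k\le e^n<4^d$ balls of a quarter of its radius. Thus $\delta_f\le a_1\le32\sqrt{L/\mu}\,\delta_0$. ∎

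### B. Separation of the Three Regimes

Take $H=\operatorname{diag}(\mu,L,\dots,L)$ and $d>n$. Suppose that $\sigma/\sqrt n\le a_d\le c\sigma/N^2$ for a small universal $c$. Estimate the first coordinate of $u$ by one-dimensional least squares and set the others to zero. The mean squared error is at most $a_d^2+(a_d^2+\sigma^2)/(n-2)$. Hence Assumption 2 holds, and the preceding proof gives $\delta_0\asymp a_d$. Corollary 1 then yields Table I.

**Table I. Order of the optimal excess loss.**

| Leaked contributions | General order | $\sigma=a=1,\ d\asymp n^{3/2},\ L/\mu=n^{3/4}$ |
|---|---|---|
| $f<N/2$ | $a_d^2$ | $n^{-3/4}$ |
| $N/2\le f<N$ | $a_d^2+\min\{a^2,\sigma^2d/n^2\}$ | $n^{-1/2}$ |
| $f=N$ | $\min\{a^2,a_d^2\,d/n\}$ | $n^{-1/4}$ |

When $a_d=\sigma/\sqrt n$, the middle row attains (4). The largest possible price of a leak is therefore already paid at one half.

### C. Comparison with Reserve Retraining

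Consider a round consisting of one aggregated gradient step followed by any number of SGD steps on the clean reserve. Let the bias be fixed, with $|u|=a$. The reserve steps lie in the span of the reserve inputs. If the round leaves $\theta$ unchanged, then $H(\theta-\theta_p)$ also lies in that span, so $H^{1/2}(\theta-\theta_p)$ lies in the row space of $Z$. For $d>n$, rotational invariance gives
$$\mathbb E|H^{1/2}(\theta-\theta^\star)|^2\ge(1-n/d)\,a^2 .$$
In the last column of Table I, this bound tends to $1$ even with a secret reserve, while all three optimal rates tend to $0$.

## V. Limitations

First, the theorem concerns Gaussian linear regression with identically distributed clients and exact honest gradients. It uses the gradient-bias model from the analysis in [1], and we do not claim that FGSM or PGD produces the worst bias.

Second, the lower bounds assume that the server sees only the full aggregate and has no prior bound on $\theta^\star$. Individual updates or varying client cohorts may give it more information.

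Third, the bounds differ by a factor of order $N^2$. They are sharp for a fixed number of clients, such as the 8 or 10 in [1], but do not settle the case of growing $N$. We also do not prove a matching upper bound when Assumption 2 fails.

Fourth, the defenses use nets and need not run in polynomial time. We have not optimized constants or run experiments.

## VI. Conclusion

The value of a clean reserve depends on who has seen it. Its optimal error can change order at two points, when half of the contributions leak and when the last one does. Between them, the server can use the spillover of memorization to check contributions against each other, and CROSSCHECK-FL does so at the optimal rate. The dependence on a growing number of clients and the extension to nonlinear models remain open.

## References

[1] S. Peechara and R. Sahay, "REVERB-FL: Server-side adversarial and reserve-enhanced federated learning for robust audio classification," arXiv:2512.13647, 2025.

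[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] C. Xie, S. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," *ICML*, 2019.

[4] X. Cao, M. Fang, J. Liu, and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," *NDSS*, 2021.

[5] V. S. Mai, K. Chakrabarti, R. J. La, and D. Maity, "Enhancing robustness of federated learning via server learning," arXiv:2604.03226, 2026.

[6] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[7] C. Dwork *et al.*, "The reusable holdout: Preserving validity in adaptive data analysis," *Science*, 2015.

[8] J. T.-Z. Wei, J. Li, A. Godbole, and R. Jia, "Correcting test set contamination by spiking the training data," arXiv:2605.24818, 2026.

[9] Z. Zhang and B. C. Stadie, "Temporal leakage in LLM backtesting: Measurement, validation, and adjusted scores," arXiv:2608.02985, 2026.

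[10] S. Mendelson, "'Local' vs. 'global' parameters: Breaking the Gaussian complexity barrier," *Ann. Statist.*, 2017.

[11] A. Prasadan and M. Neykov, "Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints," arXiv:2401.07968, 2024.

[12] G. Lecué and S. Mendelson, "Learning subgaussian classes: Upper and minimax bounds," arXiv:1305.4825, 2013.

[13] A. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Diameters of sections and coverings of convex bodies," *J. Funct. Anal.*, 2006.

[14] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich, "Random sections of ellipsoids and the power of random information," arXiv:1901.06639, 2019.

[15] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2008.

[16] W. Newey and J. Robins, "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138, 2018.

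[17] D. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[18] A. Juditsky and A. Nemirovski, "On polyhedral estimation of signals via indirect observations," *Electron. J. Statist.*, 2020.

[19] V. Milman, "A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies," *Funct. Anal. Appl.*, 1971.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] N. Halko, P.-G. Martinsson, and J. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

## Appendix A: Proof of Theorem 1

**Notation recap.** We work in (1). Convexity and symmetry give $K-K=2K$ and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. The estimate $\hat u=0$ shows that $\delta_f\le a$. We use the following standard facts (see [20], and [21, Prop. 10.1] for (G4)).

- **(G1)** An $M$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le M^2$ and $\mathbb P(F-\mathbb EF>M\gamma)\le e^{-\gamma^2/2}$.
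- **(G2)** For $m$ vectors $v_i$ of norm at most $t$, $\mathbb E\max_i\langle g,v_i\rangle\le t\sqrt{2\log m}$.
- **(G3)** $\mathbb P(\chi_s^2\le s/4)\le e^{-0.3s}$, and $\mathbb E(1/\chi^2_s)=1/(s-2)\le2/s$ for $s\ge4$.
- **(G4)** A standard Gaussian matrix $Z$ with $s$ rows satisfies $\mathbb E\|ZM\|_{\rm op}\le\|M\|_F+\sqrt s\,\|M\|_{\rm op}$.
- **(G5)** The total variation distance between $\mathcal N(m,\sigma^2I)$ and $\mathcal N(m',\sigma^2I)$ is at most $|m-m'|/(2\sigma)$.

For deterministic $u$ and $u'$, the Kullback–Leibler divergence between the two laws of $(Z,r)$ is $n|u-u'|^2/(2\sigma^2)$.

### A-1. Preliminaries

*Proof of Lemma 1.* (a) The broadcast $0$ reveals nothing about the reserve, so $u$ in (1) is admissible. The output $\hat\theta=\theta_p+H^{-1/2}\hat u$ satisfies $H^{1/2}(\hat\theta-\theta^\star)=\hat u-u$.

(b) Take a defense achieving $\delta$. Given $(Z,r)$, draw an independent $\vartheta\sim\mathcal N(0,100a^2I)$. Run the defense with reserve inputs $ZH^{1/2}$ and labels $r+Z\vartheta$, and answer each broadcast $\theta$ with $H\theta-H^{1/2}\vartheta$. Return $\hat u=H^{1/2}\hat\theta-\vartheta$.

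This is a run with $H^{1/2}\theta^\star=\vartheta+u$ and constant bias $b=H^{1/2}u$, and again $\hat u-u=H^{1/2}(\hat\theta-\theta^\star)$. Conditionally on $(Z,\xi,u)$, the vector $H^{1/2}\theta^\star$ has law $\mathcal N(u,100a^2I)$. By (G5), replacing this law with $\mathcal N(0,100a^2I)$ changes probabilities by at most $0.05$. After the replacement, $\theta^\star$ is independent of $(Z,\xi,u)$. The attack is then legal, since the attackers can compute their rows of $(Z,\xi)$ from $\theta^\star$ and their samples. Hence the success probability is at least $0.75-0.05$. ∎

**Lemma 2 (Two-point bound).** $\delta_0\ge\min\{a,\sigma/(4\sqrt n)\}$.

*Proof.* Choose $u_0\in K$ with this norm. The laws at $\pm u_0$ have divergence at most $1/8$, so their total variation distance is at most $1/4$ by Pinsker's inequality. If $\delta_0<|u_0|$, Lemma 1(b) gives a test that is correct with probability at least $0.7$ under both laws. This requires distance at least $0.4$. ∎

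### A-2. Memorization attacks

Put $\ell(t)=\min\{a,\omega(t)/(60\sqrt n)\}$.

**Lemma 3 (Memorization).** *Suppose that $\ell(t)\ge t>0$, and fix $u_0\in K$ with $|u_0|=\ell(t)$. Let $Z'$ be a standard Gaussian matrix with $m\le n$ rows. With probability at least $0.98$, there is $v\in K\cap tB$ with $Z'v=-2Z'u_0$.*

*Proof.* Write $\omega=\omega(t)\ge60t\sqrt n$. The support function $F$ of $Z'(K\cap tB)$ is a seminorm on $\mathbb R^m$. For a unit vector $q$, the value $F(q)$ has mean $\omega$ and is a $t$-Lipschitz function of the standard Gaussian vector $Z'^\top q$.

Take a $1/4$-net of the unit sphere with at most $9^m$ points. By (G1), $|F-\omega|\le\omega/4$ on the net, except with probability at most $2\cdot9^me^{-\omega^2/(32t^2)}\le0.01$. The triangle inequality then gives, on the whole sphere,
$$\max F\le\tfrac43\cdot\tfrac54\,\omega=\tfrac53\,\omega,\qquad \min F\ge\tfrac34\,\omega-\tfrac14\cdot\tfrac53\,\omega=\tfrac13\,\omega .$$
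So $Z'(K\cap tB)$ contains the centered ball of radius $\omega/3$. By Markov's inequality, $2|Z'u_0|\le20\sqrt n\,\ell(t)\le\omega/3$ with probability at least $0.99$. ∎

Let $v(Z')$ be the solution of least norm in $K\cap tB$, or $0$ if none exists.

**Proposition 1 (Half leak).** *If $f\ge N/2$, then $\delta_f\ge\frac14\,\ell\big(\sigma/(4\sqrt n)\big)$.*

*Proof.* Put $t=\sigma/(4\sqrt n)$ and $\ell=\ell(t)$. If $\ell<2t$, Lemma 2 gives $\delta_f\ge\ell/2$. So assume $\ell\ge2t$.

Partition the clients into sets $A_+$ and $A_-$ of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, with designs $Z_+$ and $Z_-$. Consider the two admissible attacks
$$A=A_\pm,\qquad u=\pm\tfrac12(u_0+v_\pm),\qquad v_\pm=v(Z_\pm),$$
and let $P_\pm$ be the resulting laws of $(Z,r)$. Let $Q$ be the law under which
$$r_+=-\tfrac12Z_+u_0+\sigma\xi_+,\qquad r_-=\tfrac12Z_-u_0+\sigma\xi_- .$$

On the event of Lemma 3 for $Z_+$, the conditional mean of $r$ given $Z$ under $P_+$ agrees with that under $Q$ on $A_+$. On $A_-$ it differs by $Z_-v_+/2$. Since $v_+$ is independent of $Z_-$, we have $\mathbb E|Z_-v_+|\le t\sqrt n=\sigma/4$. By (G5), $\mathrm{TV}(P_+,Q)\le0.02+1/16$. The same argument applies to $P_-$, so $\mathrm{TV}(P_+,P_-)<0.4$.

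Under $P_\pm$ we have $\pm\langle u,u_0/\ell\rangle\ge(\ell-t)/2\ge\ell/4$. If $\delta_f<\ell/4$, then by Lemma 1(b) the sign of $\langle\hat u,u_0\rangle$ identifies the law with probability at least $0.7$ in both cases. This contradicts the bound on the total variation distance. ∎

**Proposition 2 (Complete leak).** $\delta_N\ge\frac13\,\ell(\delta_0)$.

*Proof.* Put $t=\delta_0$ and $\ell=\ell(t)$. If $\ell<t$, use $\delta_N\ge\delta_0$. Otherwise consider the attacks $u=\pm\frac13(2u_0+v(Z))\in K$. Both have norm at least $(2\ell-t)/3\ge\ell/3$. With probability at least $0.98$ we have $Zu=0$, and then the two attacks produce the same observations. For any radius below $\ell/3$, their success probabilities therefore sum to at most $1.02<1.4$. Now apply Lemma 1(b). ∎

### A-3. Nets and single-block estimates

If $\delta_0<\sigma/(4\sqrt n)$, Lemma 2 gives $\delta_f\le a\le\delta_0$, and the upper bound is proved. From now on assume $\delta_0\ge\sigma/(4\sqrt n)$, and set
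$$\varepsilon_1=32\delta_0,\qquad \varepsilon_2=5600N^2\varepsilon_1,\qquad k=\frac{n\varepsilon_1^2}{\sigma^2}\ge64,\qquad \gamma=2\sqrt{Nk}.$$
Since $\gamma/\sqrt s=2\sqrt2N\varepsilon_1/\sigma$, Assumption 2 gives
$$\varepsilon_2\le\sigma,\qquad \gamma\le\sqrt s/1000,\qquad 2\sigma\gamma/\sqrt s\le\varepsilon_2/100. \tag{5}$$

**Lemma 4 (Nets).**

*(a) For $c\in K$ and $t\ge\varepsilon_1$, the set $K\cap(c+tB)$ is covered by at most $e^k$ balls of radius $t/4$ centered in that set.*

*(b) Let $\mathcal V\subset K$ be a maximal set with pairwise distances above $\varepsilon_1/2$. Then $|\mathcal V\cap(c+tB)|\le(16t/\varepsilon_1)^k$ for $c\in K$ and $t\ge\varepsilon_1$.*

*(c) There is a nonempty set $\mathcal H$ of at most $e^k$ unit vectors such that $\max_{h\in\mathcal H}\langle h,\Delta\rangle\ge0.9|\Delta|$ whenever $\Delta\in2K$ and $|\Delta|\ge2\varepsilon_1$.*

*(d) For $t\ge\varepsilon_1$, $\omega(t)\le3t\sqrt k+2\omega(\varepsilon_1)$.*

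*Proof.* (a) Take $M$ points of $K\cap16\delta_0B$ with pairwise distances above $4\delta_0$. By Lemma 1(b) with $\delta=2\delta_0$, each can be identified with probability at least $0.7$. Each law has divergence at most $k/8$ from the law at $0$. Fano's inequality gives $0.7\log M\le k/8+\log2$, so $M\le e^k$.

The map $v\mapsto(16\delta_0/t)(v-c)$ sends any subset of $K\cap(c+tB)$ with pairwise distances above $t/4$ to a set of this kind. A maximal such subset gives the cover.

(b) Let $j=\lceil\log_4(t/\varepsilon_1)\rceil$. Applying (a) $j+1$ times covers $K\cap(c+4^j\varepsilon_1B)$ by at most $e^{k(j+1)}\le(16t/\varepsilon_1)^k$ balls of radius $\varepsilon_1/4$. Each ball contains at most one point of $\mathcal V$.

(c) Build the cover of $K\cap\varepsilon_1B$ in (a) starting from a nonzero point, and normalize its nonzero centers. The vector $\varepsilon_1\Delta/|\Delta|$ lies in $K$ and is within $\varepsilon_1/4$ of a center. The cosine of the angle between them is at least $\sqrt{15}/4>0.9$.

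(d) Given $v\in K\cap tB$, start at $v_0=0$. While $4^{-j}t\ge\varepsilon_1$, choose a center $v_{j+1}$ within $4^{-j-1}t$ of $v$ from a fixed cover of $K\cap(v_j+4^{-j}tB)$. The increment $v_{j+1}-v_j$ has norm at most $4^{-j}t$ and takes at most $e^{k(j+1)}$ values. The final remainder lies in $2(K\cap\varepsilon_1B)$. By (G2),
$$\omega(t)\le t\sum_{j\ge0}4^{-j}\sqrt{2k(j+1)}+2\omega(\varepsilon_1)\le3t\sqrt k+2\omega(\varepsilon_1).\qquad∎$$

In the next two lemmas, $(Z,r)$ denotes one block of $s$ samples.

**Lemma 5 (A secret candidate is accurate).** *If $u$ is independent of the block's $(Z,\xi)$ and $c$ minimizes $|r-Zc|$ over $\mathcal V$, then $\mathbb P(|c-u|>\varepsilon_2)\le1/(100N)$.*

*Proof.* Condition on $u$, and choose $v_0\in\mathcal V$ within $\varepsilon_1/2$ of $u$. Fix $v\in\mathcal V$. For one sample $(z,\xi)$, write $p=\langle z,u-v\rangle$ and $q=\langle z,u-v_0\rangle$. Then
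$$\mathbb E_\xi\exp\frac{(q+\sigma\xi)^2-(p+\sigma\xi)^2}{8\sigma^2}=\exp\Big(\frac{q^2-p^2}{8\sigma^2}+\frac{(q-p)^2}{32\sigma^2}\Big)\le\exp\frac{3q^2-p^2}{16\sigma^2}.$$
Markov's inequality and Cauchy–Schwarz give
$$\mathbb P\big(|r-Zv|\le|r-Zv_0|\big)\le\Big(1-\frac{3\varepsilon_1^2}{16\sigma^2}\Big)^{-s/4}\Big(1+\frac{|u-v|^2}{4\sigma^2}\Big)^{-s/4}\le\Big(\frac{32eN\varepsilon_1^2}{|u-v|^2}\Big)^k .$$
In the last step, the first factor is at most $e^k$, and the second is bounded by Bernoulli's inequality with exponent $s/(4k)\ge1$.

Sum over the shells $2^j\varepsilon_2<|u-v|\le2^{j+1}\varepsilon_2$ using Lemma 4(b). The total is at most
$$\sum_{j\ge0}\Big(\frac{1024eN\varepsilon_1}{2^j\varepsilon_2}\Big)^k\le2(2N)^{-k}\le\frac1{100N}.\qquad∎$$

Define $\Lambda(t)=2(\omega(t)+t\gamma)/\sqrt s$.

**Lemma 6 (Bounds valid for a leaked block).** *Fix $t>0$. With probability at least $1-1/(100N)$, every $h\in\mathcal H$ satisfies*
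$$\sigma|\langle\alpha_h,\xi\rangle|\le\varepsilon_2/100,\qquad \max_{v\in K\cap tB}\langle w_h,v\rangle\le\Lambda(t). \tag{6}$$

*Proof.* Given $Zh$, the scalar $\langle\alpha_h,\xi\rangle$ has law $\mathcal N(0,|Zh|^{-2})$, and $w_h$ has the law of $(I-hh^\top)g/|Zh|$. By Jensen's inequality, projecting $g$ does not increase the expected maximum that defines $\omega(t)$. On the event $|Zh|\ge\sqrt s/2$, (G1) and (5) give both bounds except with conditional probability at most $3e^{-\gamma^2/2}$. By (G3) and a union bound, the failure probability is at most
$$e^k\big(e^{-0.3s}+3e^{-2Nk}\big)\le4e^{-Nk}\le\frac1{100N}.\qquad∎$$

**Proposition 3 (The outer regimes).** *If $f<N/2$, then $\delta_f\le3\varepsilon_2$. Moreover, $\delta_N\le\varepsilon_2+32\,\omega(\varepsilon_1)/\sqrt s$.*

*Proof.* Let $f<N/2$. By Lemma 5, with probability at least $0.99$ every secret candidate is within $\varepsilon_2$ of $u$. Output a candidate that is within $2\varepsilon_2$ of more than $N/2$ candidates. Every secret candidate qualifies, and every qualifying candidate is within $2\varepsilon_2$ of a secret one.

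For $f=N$, take one block and let $\hat u$ minimize $\max_{h\in\mathcal H}|\langle\alpha_h,r-Zv\rangle|$ over $v\in K$. Put $t=\max\{\varepsilon_1,16\,\omega(\varepsilon_1)/\sqrt s\}$. Lemma 4(d) and (5) give $\Lambda(t)\le t/2$. On the event (6), comparison with $v=u$ shows that $\Delta=u-\hat u\in2K$ satisfies
$$\max_{h\in\mathcal H}|\langle h+w_h,\Delta\rangle|\le\varepsilon_2/50 .$$
If $|\Delta|\ge2t$, then $t\Delta/|\Delta|\in K\cap tB$, so $|\langle w_h,\Delta\rangle|\le|\Delta|/2$ for all $h$. Lemma 4(c) then gives $0.4|\Delta|\le\varepsilon_2/50$. Hence $|\Delta|\le\max\{2t,\varepsilon_2\}$. Both claims now follow from Lemma 1(a). ∎

### A-4. Cross-checking

In this subsection, set
$$t=\frac{\sigma}{\sqrt s},\quad \Lambda=\Lambda(t),\quad \lambda=\frac\Lambda{t^2},\quad S=\Pi_{\lambda(K\cap tB)},\quad \Theta=2\varepsilon_2+22\sqrt N\Lambda, \tag{7}$$
where $\Pi$ denotes Euclidean projection. The map $S$ is odd and $1$-Lipschitz, and $|S(w)|\le\Lambda/t$ for all $w$.

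**Lemma 7 (Shrinkage).** *If $\max_{v\in K\cap tB}\langle w,v\rangle\le\Lambda$, then $\max_{v\in K}\langle w-S(w),v\rangle\le\Lambda$.*

*Proof.* Let $\lambda p$ be the projection of $w$ onto $\lambda K$. For every $v\in K$,
$$\langle w-\lambda p,v\rangle\le\langle w,p\rangle-\lambda|p|^2 .$$
Taking $v=0$ gives $\lambda|p|^2\le\langle w,p\rangle$. If $|p|>t$, the hypothesis would give $\langle w,p\rangle\le\Lambda|p|/t<\lambda|p|^2$, a contradiction. Thus $p\in K\cap tB$. It follows that $\lambda p=S(w)$ and that the right side above is at most $\Lambda$. ∎

**Proposition 4 (One secret contribution).** *If $f<N$, then with probability at least $0.9$ Algorithm 1 accepts some client, and every accepted client $i$ satisfies*
$$|c_i-u|\le C'\big(\varepsilon_2+\sqrt N(\Lambda+t)\big)$$
*for a universal constant $C'$.*

*Proof.* Fix a client $o\notin A$. Let $\mathcal F$ be generated by $u$ and all rows of $(Z,\xi)$ except the second block $(Z_o,\xi_o)$ of client $o$. That block is independent of $\mathcal F$. All candidates, all directions chosen in (3), and all other blocks are $\mathcal F$-measurable.

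*Step 1: A good event in $\mathcal F$.* For $h\in\mathcal H$, define the deterministic matrix $M_h=\mathbb E\,S(w_h)S(w_h)^\top$, where $w_h$ comes from a fresh block. Its trace is at most $\Lambda^2/t^2$.

For a unit vector $q$, the function $\langle S(\cdot),q\rangle$ is odd and $1$-Lipschitz. Given $Zh$, the variable $\langle S(w_h),q\rangle$ therefore has mean zero and, by (G1), variance at most $|Zh|^{-2}$. By (G3), $\|M_h\|_{\rm op}\le2/s$. Now (G4), (G1) and (5) give
$$\|Z_iM_h^{1/2}\|_{\rm op}\le\frac\Lambda t+\sqrt{\frac2s}\,(\sqrt s+\gamma)\le\frac\Lambda t+2 \tag{8}$$
for all $i\ne o$ and $h\in\mathcal H$, except with probability at most $Ne^{k-\gamma^2/2}\le0.01$.

By Lemmas 5 and 6, there is thus an event in $\mathcal F$ of probability at least $0.97$ on which $|\Delta_o|\le\varepsilon_2\le\sigma$ and both (6) and (8) hold for every second block other than that of $o$. The bounds (6) and (8) are uniform over $\mathcal H$, so they apply even though the attackers influence the chosen directions. Condition on $\mathcal F$ within this event.

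*Step 2: Client $o$ is accepted.* The entries of $e_o=Z_o\Delta_o+\sigma\xi_o$ are centered with variance at most $2\sigma^2$. Hence $|e_o|\le15\sigma\sqrt s$ except with probability at most $0.01$.

Fix $j\ne o$, and let $w=w_h^j$ be the $\mathcal F$-measurable vector in $T_{oj}$. The correction $\langle Z_oS(w),e_o\rangle/s$ is an average of $s$ independent products of jointly Gaussian variables. Its mean is $\langle S(w),\Delta_o\rangle$, and its variance is
$$\frac{|S(w)|^2(|\Delta_o|^2+\sigma^2)+\langle S(w),\Delta_o\rangle^2}{s}\le\frac{3\sigma^2|S(w)|^2}{s}\le3\Lambda^2 .$$
By Chebyshev's inequality, it is within $20\sqrt N\Lambda$ of its mean for all $j\ne o$, except with probability at most $0.01$. Since $\Delta_o\in2K$, (2), (6) and Lemma 7 give
$$T_{oj}\le\langle h,\Delta_o\rangle+\langle w-S(w),\Delta_o\rangle+\frac{\varepsilon_2}{100}+20\sqrt N\Lambda\le2\varepsilon_2+2\Lambda+20\sqrt N\Lambda\le\Theta .$$

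*Step 3: Every accepted client is accurate.* Fix $i\ne o$ with $|e_i|\le15\sigma\sqrt s$, which is an $\mathcal F$-measurable condition. In $T_{io}$ the direction $h$ is fixed by $\mathcal F$, while $\alpha=\alpha^o_h$ and $w=w^o_h$ come from the fresh block. By (8),
$$\mathbb E\Big[\frac{\langle Z_iS(w),e_i\rangle^2}{s^2}\,\Big|\,\mathcal F\Big]=\frac{|M_h^{1/2}Z_i^\top e_i|^2}{s^2}\le225(\Lambda+2t)^2 .$$
By (G3),
$$\mathbb E\big[(\langle w,\Delta_i\rangle+\sigma\langle\alpha,\xi_o\rangle)^2\,\big|\,\mathcal F\big]\le\frac{2(|\Delta_i|^2+\sigma^2)}s .$$
Apply Markov's inequality to both quantities at level $1/(100N)$, and note that $\sqrt{200N/s}\le0.1$ by (5). Except with probability at most $0.02$, all such $i$ satisfy
$$T_{io}\ge\langle h,\Delta_i\rangle-0.1|\Delta_i|-15\sqrt N\,t-150\sqrt N(\Lambda+2t).$$

If $|\Delta_i|<3\varepsilon_2$, there is nothing to prove. Otherwise $c_o-c_i=\Delta_i-\Delta_o\in2K$ has norm at least $2\varepsilon_2\ge2\varepsilon_1$. Lemma 4(c) and the choice of $h$ give
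$$\langle h,\Delta_i\rangle\ge0.9|c_o-c_i|-\varepsilon_2\ge0.9|\Delta_i|-2\varepsilon_2 .$$
If $i$ is accepted, then $T_{io}\le\Theta$, and therefore
$$0.8|\Delta_i|\le4\varepsilon_2+172\sqrt N\Lambda+315\sqrt N\,t .$$
The failure probabilities of the three steps sum to at most $0.07$. ∎

### A-5. Composition and conclusion

For the lower bound, $\delta_f\ge\delta_0$ for every $f$, and $\omega(0)=0$. Since $\omega(\sigma/(4\sqrt n))\ge\omega(\sigma/\sqrt n)/4$, Propositions 1 and 2 give
$$\min\{a,\omega(t_f)/\sqrt n\}\le960\,\delta_f .$$
Hence $\Psi_f\le961\,\delta_f$. Assumption 2 was not used.

For the upper bound, recall that $s=n/(2N)$ and that $\varepsilon_2$ is a universal multiple of $N^2\delta_0$. Proposition 3 settles $f<N/2$. Together with $\omega(\varepsilon_1)\le32\,\omega(\delta_0)$, it also gives $\delta_N\le CN^2(\delta_0+\omega(\delta_0)/\sqrt n)$.

For $N/2\le f<N$, the quantities in (7) satisfy
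$$t=\sqrt{2N}\,\frac{\sigma}{\sqrt n}\le4\sqrt{2N}\,\delta_0,\qquad \Lambda\le4N\,\frac{\omega(\sigma/\sqrt n)}{\sqrt n}+t .$$
Proposition 4 and Lemma 1(a) then give $\delta_f\le CN^2(\delta_0+\omega(\sigma/\sqrt n)/\sqrt n)$. Combining each of these bounds with $\delta_f\le a$ proves Theorem 1. ∎
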